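# Error bounds of regularized gap functions without a descent condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li proved global error bounds for variational inequalities whose Jacobian is uniformly positive along the direction generated by a regularized gap function. His proof uses a condition (P5) on the regularizer, which makes this a descent direction. We study what the positivity assumption implies without (P5). For continuously differentiable maps, a fixed point argument gives a local error bound with asymptotically optimal constant. A global bound holds if the map is affine, if the feasible set is bounded, or if a solution exists and the second derivative is $O(1/\|x\|)$. No slower decay suffices. For coercive maps the solution set has Euler characteristic one, and in the unconstrained coercive case the solution sets are, up to diffeomorphism, exactly the closed manifolds with this property. For weak vector variational inequalities, a local bound follows from positivity for just one optimal weight at each point.

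**MSC:** 49K40; 90C33; 55M20

**Keywords:** error bound; regularized gap function; weak vector variational inequality; fixed point index; convex integration

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, let $F_1,\dots,F_m:R^n\to R^n$ be continuously differentiable, and let $C\subseteq R^m$ be a closed convex pointed cone with nonempty interior. The weak vector variational inequality (WVVI) asks for $x\in K$ with

$$\big(\langle F_1(x),y-x\rangle,\dots,\langle F_m(x),y-x\rangle\big)\notin-\operatorname{int}C,\quad\forall y\in K.$$

For $m=1$, $C=R_+$ and $F_1=f$, this is the ordinary variational inequality (VI).

The regularized gap function of Fukushima [1] was extended to nonquadratic regularizers in [2, 3]. Under strong monotonicity it gives global error bounds for (VI) [4, 5] and for (WVVI) [6]. For nonmonotone maps, Li and Ng [7] obtained local bounds for D-gap functions from a condition on the generalized Jacobian. Li [8] obtained global bounds for coercive problems by requiring positivity of the Jacobian in only one direction at each point, namely the direction produced by the gap function. More recently, Li, Meng and Yang [9] derived error bounds and a Kurdyka-Łojasiewicz inequality for locally Lipschitz maps from positivity along the difference of two Euclidean projections.

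In [8, 9], positivity serves to bound the slope of a merit function from below. For this purpose Li imposes a condition, called (P5), which holds for translation invariant regularizers but generally fails for a metric that varies with the point. We ask what his positivity condition implies by itself.

In Section 2 we show that positivity along *any* continuous field of feasible directions $w$ with $\langle f,w\rangle\le0$, vanishing exactly at the solutions, gives a local error bound. The field need not be related to the gap function. The bound is global for affine maps, for bounded $K$, and for solvable problems with $\|\nabla^2f(x)\|=O(1/\|x\|)$. In these cases (P5), coercivity and the restriction on the regularization parameter can all be removed from Li's theorem.

In Section 3 we show that this decay rate is optimal. We also classify the solution sets of coercive unconstrained problems satisfying the positivity condition: they are the closed manifolds of Euler characteristic one. Thus the solution set can be a projective plane, or the disjoint union of a point and a circle. By contrast, a compact set of minimizers of a smooth Polyak-Łojasiewicz function on $R^n$ is a point [10, Corollary 1.4]. In Section 4 we treat (WVVI), with positivity assumed for only one optimal weight at each point.

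Our fixed point homotopy is the one used in existence theory for (VI) [11, Section 2.2], here centered at the point whose error is to be estimated. The main constructions in Section 3 adapt the corrugations of Kuiper [12], the model for Gromov's convex integration [13].

## 2 Error bounds of (VI)

Let $S$ be the solution set of (VI), $\nabla f$ the Jacobian of $f$, $N_K$ the normal cone of $K$, and $\mathbb B(x,r)$ the closed ball. The distance to the empty set is $+\infty$. The map $f$ is *coercive* if, for each $y\in K$, $\langle f(x),x-y\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$ in $K$.

A *regularizer* is a function $\varphi:R^n\times R^n\to R$ with the following properties, where $\alpha,\beta>0$.

- (P1) $\varphi$ is continuously differentiable.
- (P2) $\varphi\ge0$, and $\varphi(x,y)=0$ exactly when $x=y$.
- (P3) $\varphi(x,\cdot)-\beta\|\cdot\|^2$ is convex for each $x$.
- (P4) $\nabla_2\varphi(x,\cdot)$ is $\alpha$-Lipschitz for each $x$.

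Since $\nabla_2\varphi(x,x)=0$, these imply

$$\beta\|x-y\|^2\le\varphi(x,y)\le\tfrac\alpha2\|x-y\|^2.\tag{1}$$

For $\gamma>0$ put

$$f_\gamma(x)=\max_{y\in K}\{\langle f(x),x-y\rangle-\gamma\varphi(x,y)\},$$

and write the unique maximizer as $x+w_\gamma(x)$. We say that $\sqrt{f_\gamma}$ has a global error bound if $\operatorname{dist}(x,S)\le\tau\sqrt{f_\gamma(x)}$ on $K$ for some $\tau$. Li's positivity condition is that, for some $\mu>0$,

$$\langle w_\gamma(x),\nabla f(x)w_\gamma(x)\rangle\ge\mu\|w_\gamma(x)\|^2,\quad\forall x\in K\setminus S.\tag{2}$$

His theorem [8, Theorem 2.1] gives a global error bound when (2) holds, $f$ is coercive, $\gamma(\alpha-2\beta)<\mu$, and

- (P5) $\langle(\nabla_1\varphi+\nabla_2\varphi)(x,x+w_\gamma(x)),w_\gamma(x)\rangle\ge0$ for all $x\in K$.

Together, (2) and (P5) give the descent inequality $\langle\nabla f_\gamma,w_\gamma\rangle\le-\mu\|w_\gamma\|^2$. We do not assume (P5) anywhere below.

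For $\nu>0$ define the increasing function

$$c(\nu)=\max_{0\le t\le1}\Big(t\nu-\frac{\gamma\alpha}2t^2\Big)=\begin{cases}\nu^2/(2\gamma\alpha),&\nu\le\gamma\alpha,\\ \nu-\gamma\alpha/2,&\nu\ge\gamma\alpha.\end{cases}$$

**Proposition 2.1**

(i) *On $K$, the maps $f_\gamma$ and $w_\gamma$ are continuous and vanish exactly on $S$. Moreover $f_\gamma\ge0$ and $\langle f,w_\gamma\rangle\le0$.*

(ii) *If $x,u\in K$, $\nu>0$ and $\langle f(x),x-u\rangle\ge\nu\|x-u\|^2$, then*

$$f_\gamma(x)\ge c(\nu)\|x-u\|^2,\qquad\operatorname{dist}(0,f(x)+N_K(x))\ge\nu\|x-u\|.$$

*Proof* Part (i) is standard [2, 8]. For the first inequality of (ii), take $y=x+t(u-x)$ in the definition of $f_\gamma$ and use (1). For the second, note that $\langle v,x-u\rangle\ge0$ for $v\in N_K(x)$. □

**Definition 2.1** A *test field* for $f$ with modulus $\mu>0$ is a continuous map $w:K\to R^n$ such that, for all $x\in K$,

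$$x+w(x)\in K,\qquad\langle f(x),w(x)\rangle\le0,\qquad\langle w(x),\nabla f(x)w(x)\rangle\ge\mu\|w(x)\|^2.$$

By Proposition 2.1(i), condition (2) says that $w_\gamma$ is a test field with zero set $S$. We measure the nonlinearity of $f$ by

$$\omega(x,r)=\sup_{u\in K,\ 0<\|u-x\|\le r}\frac{\|f(u)-f(x)-\nabla f(u)(u-x)\|}{\|u-x\|},$$

where an empty supremum is $0$.

**Theorem 2.1** *Let $w$ be a test field with modulus $\mu$ and zero set $Z$. Let $\varphi$ be any regularizer and $\gamma>0$. Suppose that $x\in K$, $r>0$ and $0<\nu\le\mu-\omega(x,r)$. If $f_\gamma(x)<c(\nu)r^2$, then there is $z\in Z\cap\mathbb B(x,r)$ with*

$$\langle f(x),x-z\rangle\ge\langle f(x)-f(z),x-z\rangle\ge\nu\|x-z\|^2.\tag{3}$$

*Consequently, whatever the value of $f_\gamma(x)$,*

$$f_\gamma(x)\ge c(\nu)\min\{r,\operatorname{dist}(x,Z)\}^2.\tag{4}$$

*Proof* Let $D=K\cap\mathbb B(x,r)$, and let $\Pi$ be the radial projection onto $\mathbb B(x,r)$. By convexity, $\Pi(K)\subseteq D$. For $0<t<1$, Brouwer's theorem gives a fixed point $u=u_t\in D$ of

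$$u\mapsto\Pi\big((1-t)x+t(u+w(u))\big).$$

Thus $u-x=s(u-x+w(u))$ for some $s\in(0,t]$, with $s=t$ if $\|u-x\|<r$. Equivalently,

$$w(u)=\frac{1-s}{s}(u-x).\tag{5}$$

The two inequalities in Definition 2.1 are invariant under positive scaling, so

$$\langle f(u),u-x\rangle\le0,\qquad\langle u-x,\nabla f(u)(u-x)\rangle\ge\mu\|u-x\|^2.$$

By the definition of $\omega$, it follows that (3) holds with $u$ in place of $z$. Proposition 2.1(ii) now gives

$$c(\nu)\|u-x\|^2\le f_\gamma(x)<c(\nu)r^2.$$

Hence $\|u-x\|<r$, and (5) yields $\|w(u_t)\|\le(1-t)r/t$. Any cluster point $z$ of $u_t$ as $t\to1$ therefore lies in $Z$ and satisfies (3). Applying Proposition 2.1(ii) to $z$ gives (4), which is trivial when $f_\gamma(x)\ge c(\nu)r^2$. □

**Corollary 2.1** *Suppose that $f$ has a test field with modulus $\mu$ and zero set $S$, as it does under (2). The following hold for every regularizer and every $\gamma>0$.*

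(i) *For $p\in S$ and $0<\nu<\mu$, all $x\in K$ near $p$ satisfy*

$$f_\gamma(x)\ge c(\nu)\operatorname{dist}(x,S)^2,\qquad\operatorname{dist}(0,f(x)+N_K(x))\ge\nu\operatorname{dist}(x,S).\tag{6}$$

(ii) *If $f$ is affine, then $S\ne\emptyset$ and (6) holds on all of $K$ with $\nu=\mu$.*

(iii) *If $K$ is bounded, then $\sqrt{f_\gamma}$ has a global error bound. The same is true if $S\ne\emptyset$ and $f$ is $C^2$ outside a ball with $\|\nabla^2f(x)\|=O(1/\|x\|)$.*

*Proof* (i) By continuity of $\nabla f$, there is $r>0$ with $\omega(x,r)\le\mu-\nu$ for $x$ near $p$. Since $f_\gamma(x)\to0$ as $x\to p$, Theorem 2.1 and Proposition 2.1(ii) apply.

(ii) Here $\omega=0$, so we may take $\nu=\mu$ and $r$ arbitrarily large.

(iii) If $K$ is bounded, then $S\neq\emptyset$ by Brouwer's theorem applied to $x\mapsto x+w(x)$. In both cases, $f_\gamma/\operatorname{dist}(\cdot,S)^2$ is positive and continuous on $K\setminus S$. By (i) and compactness, it is bounded away from zero on bounded subsets.

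It remains to consider large $x$ when $\|\nabla^2f(x)\|\le L/\|x\|$. Fix $0<\varepsilon\le1/2$ with $L\varepsilon\le\mu/2$. For large $x$, the Jacobian is $(2L/\|x\|)$-Lipschitz on $\mathbb B(x,\varepsilon\|x\|)$, so $\omega(x,\varepsilon\|x\|)\le\mu/2$. Also $\operatorname{dist}(x,S)\le2\|x\|$. Thus (4) gives $f_\gamma(x)\ge c(\mu/2)(\varepsilon/2)^2\operatorname{dist}(x,S)^2$. □

**Remark 2.1** If $\varphi$ is $C^2$, the left side of (P5) is $o(\|w_\gamma\|^2)$ near a solution. The descent argument then still works on a neighborhood depending on $\varphi$. In Theorem 2.1 the radius depends only on $\mu$ and $\nabla f$, which is what makes the global conclusions possible.

The next two examples concern the constants and the continuity of $\nabla f$.

**Example 2.1** Let $K=[0,\infty)$, $f(x)=\mu x$ and $\varphi(x,y)=\frac\alpha2(x-y)^2$. Then (2) holds, $S=\{0\}$ and $f_\gamma(x)=c(\mu)x^2$. Both inequalities in (6) are equalities for $\nu=\mu$. The constants are therefore optimal even among strongly monotone problems.

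For the second example, and again in Section 3, we use polar coordinates in $R^2$. Let $r=\|x\|$, $e=x/r$, and let $e^\perp$ be $e$ rotated by a right angle. If $f=a(r)e+b(r)e^\perp$, then $\nabla f\,e=a'e+b'e^\perp$ and $\nabla f\,e^\perp=(ae^\perp-be)/r$. Hence

$$\langle e+ke^\perp,\nabla f\,(e+ke^\perp)\rangle=a'+k(b'-b/r)+k^2a/r.\tag{7}$$

**Example 2.2** Put $s=r^{-2}$, $a=r^2+\frac12r^3\sin2s$, $b=-2r^3\sin s$ and $f(0)=0$. Then $f$ is differentiable and locally Lipschitz. With $k=\cos s$, expression (7) equals

$$-2\cos2s+4\cos^2s+O(r)=2+O(r).$$

On a small closed disc $K$ about $0$, the field $w=-\frac r2(e+ke^\perp)$ satisfies Definition 2.1 with $\mu=1/2$. Moreover $\langle f,w\rangle<0$ off the origin, so $S=\{0\}$. But $f_\gamma\le\|f\|^2/(4\gamma\beta)=O(r^4)$. Thus Corollary 2.1(i) needs the continuity of the Jacobian.

## 3 The solution set of (VI) and the limits of the global bound

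A compact subset of $R^n$ is a *Euclidean neighborhood retract* (ENR) if it is a retract of an open set. It then has a well-defined Euler characteristic $\chi$. A *closed manifold* is compact and has no boundary; its components may have different dimensions. Smooth means $C^\infty$. We use three classical facts.

- (T1) The fixed point index of a map from an open subset of $R^n$ into $R^n$ is additive, and is invariant under homotopies with compact fixed point set. A constant map on $R^n$ has index $1$. A retraction of an open set onto a compact set $X$ has index $\chi(X)$ [14, Chapter VII, Sections 5 and 6].
- (T2) The outward normal map of a compact smooth domain $T\subset R^n$ has degree $\chi(T)$ [15, Section 6].
- (T3) Let $W$ be a compact connected oriented $n$-manifold with boundary, $n\ge2$. A map of degree zero from $\partial W$ to the unit sphere of $R^n$ extends to $W$ [16, Chapter 3, Section 6].

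**Theorem 3.1** *Let $f$ be coercive and have a test field with zero set $S$. Then $S$ is a compact ENR with $\chi(S)=1$. If $K=R^n$, then $S$ is a closed $C^1$ submanifold of $R^n$.*

*Proof* Let $w$ be the test field and $\mu$ its modulus.

*Step 1: a retraction.* Let $g$ be the gap function with $\varphi=\frac12\|x-y\|^2$ and $\gamma=\mu$. Fix $x_0\in K$. For $x\in K$ with $\|x-x_0\|\ge1$, a unit step toward $x_0$ gives

$$g(x)\ge\frac{\langle f(x),x-x_0\rangle}{\|x-x_0\|}-\frac\mu2.$$

So the sublevel sets of $g$ in $K$, including $S$, are compact. Choose $r>0$ such that $\nabla f$ has oscillation at most $\mu/8$ on $\mathbb B(x,r)$ whenever $x\in K$ and $g(x)\le1$. Put

$$U=\{x\in K:g(x)<\min(1,\mu r^2/8)\}.$$

Let $x\in U\setminus S$. Theorem 2.1 applies to $g$ with $\nu=7\mu/8$, since here $c(\nu)=49\mu/128$. It gives $z=x+v\in S$ with $0<\|v\|\le r$ and $\langle f(z)-f(x),v\rangle\ge\frac78\mu\|v\|^2$.

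Let $x+h$ be the maximizer defining $g(x)$. Then $\langle f(x),h\rangle=-g(x)-\frac\mu2\|h\|^2$, and $\langle f(z),h-v\rangle\ge0$ because $z\in S$. The function $g$ is $C^1$, and its gradient formula [1] gives

$$\begin{aligned}\langle\nabla g(x),v\rangle&=\langle f(x)+\mu h,v\rangle-\langle\nabla f(x)v,h\rangle\\&\le\langle f(x),v\rangle-\langle f(z)-f(x),h\rangle+\tfrac98\mu\|h\|\|v\|\\&\le-\tfrac78\mu\|v\|^2-g(x)-\tfrac\mu2\|h\|^2+\tfrac98\mu\|h\|\|v\|.\end{aligned}$$

Since $\frac98\|h\|\|v\|\le\frac12\|h\|^2+\frac{81}{128}\|v\|^2$, we obtain

$$\langle\nabla g(x),z-x\rangle<-g(x)-\tfrac\mu8\|z-x\|^2.\tag{8}$$

This condition is open in $x$ and convex in $z$. A partition of unity therefore gives a smooth $K$-valued map $\zeta$, defined near $U\setminus S$, such that $z=\zeta(x)$ satisfies (8).

We now use Łojasiewicz's retraction argument, as in [10, Proposition 4.2]. A trajectory of $\dot x=\zeta(x)-x$ starting in $U\setminus S$ stays in $K$, since $x(t)$ is an average of $x(0)$ and values of $\zeta$. Along it,

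$$\dot g\le-g-\tfrac\mu8\|\dot x\|^2\le-\sqrt{\mu g/2}\,\|\dot x\|.$$

The maximal trajectory in $U\setminus S$ starting at $x$ thus has length at most $\sqrt{8g(x)/\mu}$, and converges to a point $\pi(x)\in U$. This point lies in $S$: by maximality if the time is finite, and by $\dot g\le-g$ otherwise. Put $\pi(x)=x$ on $S$. Then $\pi$ is constant along trajectories, and

$$\|x-\pi(x)\|\le\sqrt{8g(x)/\mu}<r.\tag{9}$$

Following a trajectory until $g$ is small, and using (9) and continuous dependence on initial values, shows that $\pi$ is continuous. If $P$ is the projection onto $K$, then $\pi\circ P$ retracts the open set $P^{-1}(U)$ onto $S$.

*Step 2: the Euler characteristic.* The map $\Theta(x)=Px+w(Px)$ sends $R^n$ into $K$ and has fixed point set $S$. For $0\le t\le1$, each fixed point of $t\Theta+(1-t)x_0$ lies in $K$ and satisfies $\langle f(x),x-x_0\rangle\le0$. These points form a bounded set by coercivity. Hence $\Theta$ has index $1$.

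Suppose that $x\notin S$ is a fixed point of $t\Theta+(1-t)\pi\circ P$ on $P^{-1}(U)$. Then $x\in U$, $0<t<1$, and $v=x-\pi(x)$ is a positive multiple of $w(x)$. Thus $\langle f(x),v\rangle\le0\le\langle f(\pi(x)),v\rangle$. On the other hand, (9) and the choice of $r$ give

$$\langle f(x)-f(\pi(x)),v\rangle\ge\tfrac78\mu\|v\|^2>0,$$

a contradiction. So $\Theta$ and $\pi\circ P$ have the same index, and $\chi(S)=1$ by (T1).

*Step 3: the case $K=R^n$.* We use a known argument for passing from an error bound to a manifold; compare [17]. Let $p\in S$, and let $Q$ be the orthogonal projection onto the range of $\nabla f(p)$. By the implicit function theorem, $Y=\{x:Qf(x)=0\}$ is a $C^1$ manifold near $p$, and it contains $S$.

The map $(I-Q)f$ vanishes on $S$ and has zero derivative at $p$. Hence $\|f(x)\|\le\frac\mu4\operatorname{dist}(x,S)$ for $x\in Y$ near $p$. But (6) gives $\|f(x)\|\ge\frac\mu2\operatorname{dist}(x,S)$. Therefore $Y=S$ near $p$. □

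We next show that, away from the solutions, (2) can be created by a uniformly small change of $f$ and of the metric. For a unit vector field $d$, write $q(f,d)=\langle d,\nabla f\,d\rangle$.

**Lemma 3.1** *Let $O\subset R^n$ be an open ball, $n\ge2$. Let $f,d:O\to R^n$ be smooth with $\|d\|=1$, let $a\in C_c^\infty(O)$, and let $\delta>0$. There are smooth maps $\tilde f,\tilde d$, equal to $f,d$ outside $\operatorname{supp}a$, with $\|\tilde d\|=1$ and*

$$\|\tilde f-f\|\le\delta,\qquad\|\tilde d-d\|\le\delta,\qquad q(\tilde f,\tilde d)\ge q(f,d)+a^2-\delta.$$

*Proof* Vector bundles over $O$ are trivial, so there is a smooth unit field $d^\perp$ orthogonal to $d$. Fix a coordinate index $j$ and a small $\theta>0$. With $s=x_j/\theta^2$, put

$$\tilde f=f+d_j\big(2\theta a\sin s\;d^\perp-\tfrac12\theta^2a^2\sin2s\;d\big),\qquad h=d+\theta a\cos s\;d^\perp,\qquad\tilde d=\frac h{\|h\|}.$$

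Both $f$ and $d$ change by $O(\theta)$. Uniformly on $\operatorname{supp}a$,

$$\nabla\tilde f\,h=\nabla f\,h+d_jh_jv+O(\theta),\qquad v=2\theta^{-1}a\cos s\;d^\perp-a^2\cos2s\;d.$$

Since $\langle h,v\rangle=a^2(2\cos^2s-\cos2s)=a^2$, we get

$$q(\tilde f,\tilde d)=q(f,d)+a^2d_j^2+O(\theta).$$

Perform this step successively for $j=1,\dots,n$, choosing $d^\perp$ and $\theta$ anew after each step. All the direction fields can be kept arbitrarily close to the original $d$. The total gain is then arbitrarily close to $a^2\sum_jd_j^2=a^2$. □

**Proposition 3.1** *Let $K=R^n$, $n\ge2$, and $0<\eta<1/8$. Let $f_0:R^n\to R^n$ be smooth with zero set $Z$, and let $d_0$ be a smooth unit field on $R^n\setminus Z$. Assume that*

(a) *$\big\|d_0-f_0/\|f_0\|\big\|\le\eta$ on $R^n\setminus Z$, and $d_0=f_0/\|f_0\|$ near $Z$;*

(b) *$q(f_0,d_0)\ge1$ outside a compact subset of $R^n\setminus Z$.*

*Then there is a smooth $f$ with zero set $Z$, equal to $f_0$ outside a compact subset of $R^n\setminus Z$, and a smooth regularizer with*

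$$\alpha=(1-8\eta)^{-1},\qquad2\beta=(1+8\eta)^{-1},$$

*such that (2) holds with $\mu=1/2$ for every $\gamma>0$.*

*Proof* Choose finitely many smooth functions $a_i$, each compactly supported in a ball disjoint from $Z$, with $q(f_0,d_0)+\sum a_i^2\ge1$. Apply Lemma 3.1 to each in turn, with sufficiently small errors. This gives $f$ and $d$ with

$$\|f-f_0\|\le\eta\|f_0\|,\qquad\|d-d_0\|\le\eta,\qquad q(f,d)\ge1/2.$$

The zero set of $f$ is $Z$, and $u=f/\|f\|$ satisfies $\|u-d\|\le4\eta$. Define

$$G=I-uu^T+dd^T.$$

This matrix equals $I$ near $Z$, so it extends smoothly to $R^n$. It is symmetric, and $\|G-I\|\le8\eta$. Hence

$$\varphi(x,y)=\tfrac12\langle G(x)^{-1}(y-x),y-x\rangle$$

is a regularizer with the stated constants. Off $Z$ we have $w_\gamma=-\gamma^{-1}Gf=-\gamma^{-1}\langle d,f\rangle d$, which proves (2). □

For a given $\gamma$, Li's restriction $\gamma(\alpha-2\beta)<\mu$ holds in Proposition 3.1 once $\eta$ is small.

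**Theorem 3.2** *Let $M$ be a closed $C^1$ manifold and $\gamma>0$. The following are equivalent.*

(i) *$\chi(M)=1$.*

(ii) *For some $n$, $M$ is $C^1$-diffeomorphic to the solution set of a coercive (VI) on $K=R^n$ that satisfies (2) for some regularizer.*

*In (ii), one can take $f$ and $\varphi$ smooth, $f(x)=x$ outside a ball, and $\gamma(\alpha-2\beta)<\mu$.*

*Proof* Theorem 3.1 shows that (ii) implies (i).

Assume (i). By Whitney's theorems we may take $M$ to be a smooth submanifold of the open unit ball of some $R^n$, with every component of codimension at least $2$. Let $T$ be a thin closed tube about $M$, with nearest point projection $\pi$. Put $f_0(x)=x-\pi(x)$ on $T$ and $f_0(x)=x$ for $\|x\|\ge1$.

The manifold $W=\mathbb B(0,1)\setminus\operatorname{int}T$ is connected because of the codimension. By (T2), the degree of $f_0/\|f_0\|$ on $\partial W$ is

$$1-\chi(T)=1-\chi(M)=0.$$

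By (T3), $f_0$ extends over $W$ without zeros. Smooth the extension, without creating zeros and without changing it near $M$ or near infinity. In these two regions $\nabla f_0\,f_0=f_0$. Proposition 3.1 now applies with $d_0=f_0/\|f_0\|$ and any small $\eta$. □

The same construction shows that the decay rate in Corollary 2.1(iii) is optimal, even if every hypothesis of Li's theorem except (P5) is retained.

**Theorem 3.3** *Let $\gamma>0$, and let $\Lambda$ be a positive function with $\Lambda(r)\to\infty$ as $r\to\infty$. On $K=R^2$ there are a smooth coercive $f$ and a smooth regularizer satisfying (2) and $\gamma(\alpha-2\beta)<\mu$, such that*

$$S=\{0\},\qquad\|\nabla^2f(x)\|\le\frac{\Lambda(\|x\|)}{\|x\|}\quad\text{for large }\|x\|,$$

*and $\sqrt{f_\gamma}$ has no global error bound.*

*Proof* Choose a smooth nondecreasing $\psi:R\to[1,\infty)$ such that $\psi=1$ on $(-\infty,0]$, $\psi\to\infty$, $\psi'$ and $\psi''$ are bounded, and $\psi(\log r)=o(\Lambda(r))$. One is obtained by adding to $1$ sufficiently widely spaced translates of a smooth unit step. Put

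$$\lambda(r)=\psi(\log r),\qquad s(r)=\int_1^r\frac{\lambda(t)}t\,dt.$$

Then $\lambda=O(\log r)$, $\lambda'=O(1/r)$ and $\lambda''=O(1/r^2)$.

Fix a small $\eta>0$. Let $\kappa(r)\in[0,1]$ be a smooth cutoff, equal to $0$ for $r\le r_0$ and to $1$ for $r\ge r_0+1$. In the notation of (7), set

$$a=\frac r{\sqrt\lambda}-\frac{\kappa r}\lambda\sin2s,\qquad b=\frac{8\kappa r}{\eta\lambda}\sin s,\qquad k=\frac{\eta\kappa}2\cos s,$$

$$f_0=ae+be^\perp,\qquad d_0=\frac{e+ke^\perp}{\sqrt{1+k^2}}.$$

For large $r_0$, we have $a>0$ and $|b|/a\le\eta/2$ for all $r>0$. Near the origin, $f_0(x)=x$ and $d_0=e$. As $r\to\infty$,

$$a'=-2\cos2s+o(1),\qquad b'=\frac8\eta\cos s+o(1),\qquad\frac ar,\ \frac br\to0.$$

By (7), $(1+k^2)q(f_0,d_0)=2+o(1)$. Thus Proposition 3.1 applies with $Z=\{0\}$, and the resulting $f$ equals $f_0$ near infinity.

Since $a\sim r/\sqrt\lambda\to\infty$ and $\|f\|=o(r)$, the map $f$ is coercive. Differentiation gives $a'',b''=O(\lambda/r)$, while $a',b',a/r,b/r$ are bounded. Therefore $\|\nabla^2f\|=O(\lambda/r)=o(\Lambda(r)/r)$. Finally, $f_\gamma\le\|f\|^2/(4\gamma\beta)=o(r^2)$, whereas $\operatorname{dist}(x,S)=r$. □

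**Remark 3.1** In Theorem 3.2, let $M$ be the disjoint union of a point and a circle. Corollary 2.1(iii) gives a global error bound. However, by the mountain pass theorem, every nonnegative $C^1$ function that tends to infinity at infinity and has zero set $S$ has a stationary point outside $S$. So no regularizer satisfies both (2) and (P5) for this $f$. The positivity condition of [9] also fails, since on $R^n$ it is (2) for the Euclidean regularizer.

## 4 Error bounds of (WVVI)

Let $S_V$ be the solution set of (WVVI), and let $B$ be a compact convex base of the dual cone $C^*$. For $\xi\in B$, put $F_\xi=\sum_i\xi_iF_i$. Let $f_\gamma(\cdot,\xi)$, $w_\gamma(\cdot,\xi)$ and $\omega_\xi$ be the objects of Section 2 for $f=F_\xi$, and put $\bar\omega=\sup_{\xi\in B}\omega_\xi$. The gap function of [6, 8] is

$$\phi_\gamma(x)=\min_{\xi\in B}f_\gamma(x,\xi).$$

A minimizing $\xi$ is called *optimal at $x$*. We first record the usual minimax description of $\phi_\gamma$.

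**Lemma 4.1** *There is a continuous map $\hat w:K\to R^n$ such that, whenever $\xi$ is optimal at $x\in K$, we have $\hat w(x)=w_\gamma(x,\xi)$ and*

$$\langle F_\zeta(x),\hat w(x)\rangle\le\langle F_\xi(x),\hat w(x)\rangle=-\phi_\gamma(x)-\gamma\varphi(x,x+\hat w(x))\le0,\quad\forall\zeta\in B.\tag{10}$$

*On $K$, the function $\phi_\gamma$ is continuous and nonnegative, and both $\phi_\gamma$ and $\hat w$ vanish exactly on $S_V$.*

*Proof* By the minimax theorem, $\phi_\gamma(x)$ is the maximum over $y\in K$ of

$$H_x(y)=\min_{\zeta\in B}\langle F_\zeta(x),x-y\rangle-\gamma\varphi(x,y).$$

This function is strongly concave and vanishes at $y=x$. Its unique maximizer $x+\hat w(x)$ is locally bounded in $x$ by (1), and hence continuous. Together with any optimal weight it forms a saddle point, which gives (10) and $\hat w(x)=w_\gamma(x,\xi)$.

Finally, $x\notin S_V$ exactly when $\min_\zeta\langle F_\zeta(x),x-y\rangle>0$ for some $y\in K$. Moving $y$ toward $x$ and using (1), we see that this is equivalent to $\max H_x>0$, and hence to $\hat w(x)\ne0$. □

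Consider the inequality

$$\langle w_\gamma(x,\xi),\nabla F_\xi(x)w_\gamma(x,\xi)\rangle\ge\mu\|w_\gamma(x,\xi)\|^2.\tag{11}$$

In [8, Theorem 3.1] it is assumed for all $\xi\in B$ and all $x\in K\setminus S_V$. Part (ii) below needs one weight at each point, and that weight may vary discontinuously.

**Theorem 4.1** *Let $\varphi$ be any regularizer, and let $\gamma,\mu>0$.*

(i) *Suppose that (11) holds for all $\xi\in B$ and $x\in K\setminus S_V$. If $x\in K$, $r>0$ and $0<\nu\le\mu-\bar\omega(x,r)$, then*

$$\phi_\gamma(x)\ge c(\nu)\min\{r,\operatorname{dist}(x,S_V)\}^2.$$

(ii) *Suppose only that, at each point of $K\setminus S_V$, (11) holds for at least one optimal weight. Let $x\in K$ and $r,\ell>0$ satisfy $\bar\omega(x,r)\le\mu/4$ and*

$$\|\nabla F_\xi(u)\|\le\ell,\qquad\|\nabla F_\xi(u)-\nabla F_\zeta(u)\|\le\ell\|\xi-\zeta\|$$

*for all $\xi,\zeta\in B$ and $u\in K\cap\mathbb B(x,r)$. Then*

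$$\min\{r,\operatorname{dist}(x,S_V)\}\le\tau\sqrt{\phi_\gamma(x)},$$

*where $\tau$ depends only on $\ell$, $\mu$, $\gamma\alpha$, $\gamma\beta$ and $B$.*

*Proof* (i) Let $\xi$ be optimal at $x$. The map $u\mapsto\min\{1,\operatorname{dist}(u,S_V)\}\,w_\gamma(u,\xi)$ is a test field for $F_\xi$. Its zero set is $S_V$, because $w_\gamma(u,\xi)=0$ implies $\phi_\gamma(u)=0$. Now apply (4).

(ii) Put

$$a=\frac{\gamma\alpha}2,\quad b=\gamma\beta,\quad\kappa=1+a+\ell,\quad A=\ell+\kappa+\frac{\kappa^2}{4b}+4a,\quad L=\max\Big\{2,\frac{4A}\mu\Big\}.$$

Let $N$ be the largest number of points of $B$ with mutual distances at least $\mu/(2\ell)$, and put $\tau=L^N$.

Suppose that the conclusion fails. Then $\phi_\gamma(x)>0$, and the radii

$$r_j=L^j\sqrt{\phi_\gamma(x)},\qquad j=0,\dots,N,$$

are smaller than both $r$ and $\operatorname{dist}(x,S_V)$.

Compose $u\mapsto u+\hat w(u)$ with the radial projection onto $\mathbb B(x,r_j)$. By Brouwer's theorem, the composition has a fixed point $u_j\in K\cap\mathbb B(x,r_j)$. Since $\hat w(u_j)\ne0$, there are a unit vector $d_j$ and $s_j>0$ with

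$$u_j=x+r_jd_j,\qquad\hat w(u_j)=s_jd_j.$$

By hypothesis, some weight $\xi_j$ optimal at $u_j$ satisfies

$$\langle d_j,\nabla F_{\xi_j}(u_j)d_j\rangle\ge\mu.\tag{12}$$

We show that these $N+1$ weights are too widely separated to lie in $B$.

If $\xi$ is optimal at $u\in K$, then (1) gives

$$\langle F_\xi(u),u-z\rangle\le\phi_\gamma(u)+a\|u-z\|^2,\quad\forall z\in K.\tag{13}$$

Let $\xi^*$ be optimal at $x$. Taking $u=x$ and $z=u_j$ in (13) gives $-\langle F_{\xi^*}(x),d_j\rangle\le(1+a)r_j$. By (10) and (1), it follows that

$$-\langle F_{\xi_j}(u_j),d_j\rangle\le-\langle F_{\xi^*}(u_j),d_j\rangle\le\kappa r_j,\qquad\phi_\gamma(u_j)\le\kappa r_js_j-bs_j^2\le\frac{\kappa^2r_j^2}{4b}.$$

Using (13) at $u_j$, we obtain for every $z\in K\cap\mathbb B(x,r_j)$

$$\begin{aligned}\langle F_{\xi_j}(x),x-z\rangle&\le\ell r_j^2+\langle F_{\xi_j}(u_j),x-u_j\rangle+\langle F_{\xi_j}(u_j),u_j-z\rangle\\&\le Ar_j^2.\end{aligned}\tag{14}$$

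Now let $i<j$. The point $z=x+r_id_j$ lies in $K$, so (14) with index $i$ gives $-\langle F_{\xi_i}(x),d_j\rangle\le Ar_i$. By (10), $\langle F_{\xi_i}(u_j),d_j\rangle\le0$. Therefore

$$\langle d_j,\nabla F_{\xi_i}(u_j)d_j\rangle\le\frac{\langle F_{\xi_i}(u_j)-F_{\xi_i}(x),d_j\rangle}{r_j}+\frac\mu4\le\frac AL+\frac\mu4\le\frac\mu2.$$

Comparison with (12) yields $\|\xi_i-\xi_j\|\ge\mu/(2\ell)$ for all $i<j$. This contradicts the choice of $N$. □

**Corollary 4.1** *Suppose that, at each point of $K\setminus S_V$, (11) holds for at least one optimal weight, with a common $\mu>0$. Then $\sqrt{\phi_\gamma}$ has an error bound near each point of $S_V$. If $K$ is bounded or all $F_i$ are affine, then $S_V\ne\emptyset$ and $\sqrt{\phi_\gamma}$ has a global error bound.*

*Proof* Near a point of $S_V$, the hypotheses of Theorem 4.1(ii) hold with fixed $r$ and $\ell$, which gives the local bound. If the $F_i$ are affine, they hold with one $\ell$ for all $x$ and $r$, and we let $r\to\infty$. If $K$ is bounded, then $x\mapsto x+\hat w(x)$ has a fixed point, so $S_V\neq\emptyset$. The compactness argument in Corollary 2.1(iii) then applies. □

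**Example 4.1** Let $K=[-1.1,1.1]$, $C=R^2_+$, and let $B$ be the unit simplex. Take

$$F_1(x)=(x-1)\exp(x),\qquad F_2(x)=(x+1)\exp(-x).$$

Then $S_V=[-1,1]$. On $(1,1.1]$ we have $0<F_1<F_2$, so $(1,0)$ is optimal. There $F_1'>2$ and $F_2'<0$. On $[-1.1,-1)$ the roles of the two maps are exchanged. Thus Corollary 4.1 applies with $\mu=2$, whereas the all-weights condition of [8] fails for every regularizer.

**Remark 4.1** The constant in Theorem 4.1(i) is optimal by Example 2.1. We have not determined the best constant in part (ii).
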